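# Gap Sampling without Exact Gaps for Block Frank-Wolfe Optimization of Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the convergence theorem of Osokin et al. (2016) for block-coordinate Frank-Wolfe (BCFW) with gap sampling. That theorem rewards non-uniform block gaps, but it needs all $n$ gaps at every step, so $K$ steps cost $nK$ oracle calls. First, we improve its constant for the unchanged algorithm and show that gap sampling attains the importance-sampling rate without knowing the curvatures. Second, we remove the need for exact gaps. Given upper bounds on the curvatures, a method that samples from stale gaps obtains a $K$-step guarantee of the same type with $O(K+nK^{1/3}\log^{2/3}n)$ expected oracle calls, for $K\gtrsim\log^4 n$. This guarantee has a better dependence on the non-uniformity and holds for the duality gap. Finally, we prove that $\Omega(K+nK^{1/3})$ calls are necessary for randomized span methods.

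## 1. Introduction

The cost of training a structured support vector machine (SSVM) is usually measured in calls to its max oracle. BCFW (Lacoste-Julien et al., 2013) spends one call per step, on a uniformly chosen training example. Osokin et al. (2016) proposed to choose examples in proportion to their share of the duality gap, and proved a rate that improves when the shares are unequal.

Their theorem has two weaknesses. Its constant can exceed that of uniform sampling by a factor $\sqrt n$. More seriously, it assumes that the current gaps are known, which takes a pass over the data at every step. Their implementation uses outdated gaps, and the theorem does not cover it. To our knowledge, later guarantees for gap-based or greedy selection either keep the pass at every step, or depend on how accurate the outdated information happens to be.

**Contributions.** We prove:

1. a sharper rate for exact gap sampling, with the optimal power of the non-uniformity measure;
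2. our main result, a gap-adaptive rate in which every oracle call is counted and about $K^{1/3}$ passes replace $K$ passes, with no assumption on how the gaps evolve;
3. lower bounds for both results, which match up to a constant and up to $O(\log^{2/3}n)$, respectively.

Section 2 fixes the setting. Section 3 treats exact gaps (Section 3.1) and stale gaps (Section 3.2), and Section 4 gives the lower bounds. Earlier work is discussed next to each result. All proofs are in the appendices.

## 2. Background

### 2.1 Structured SVM

Let $\mathcal M_1,\dots,\mathcal M_n\subset\mathbb R^d\times\mathbb R$ be compact convex sets. For $x=(x_i)_{i=1}^n$ with $x_i=(w_i,\ell_i)\in\mathcal M_i$, put $w=w(x):=\sum_iw_i$. We minimize

$$f(x):=\tfrac12\|w\|^2-\sum_i\ell_i ,\tag{1}$$

and write $h(x):=f(x)-\min f$. The SSVM dual with regularization $\lambda$, feature differences $\psi_i(y)$ and losses $L_i(y)$ is the case where $\mathcal M_i$ is the convex hull of the points $\big(\psi_i(y)/(\sqrt\lambda\,n),\,L_i(y)/n\big)$.

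For $s=(s^w,s^\ell)$ and $v\in\mathbb R^d$, let $H(s;v):=s^\ell-\langle s^w,v\rangle$. The *max oracle* returns a maximizer $s_i(v)$ of $H(\cdot\,;v)$ over $\mathcal M_i$, with a fixed rule for ties. A *pass* is one call for each block. The primal objective is $P(v):=\frac12\|v\|^2+\sum_iH(s_i(v);v)$.

The curvature constant $C_i$ of block $i$ is the squared diameter of the projection of $\mathcal M_i$ on $\mathbb R^d$. We write $C:=(C_i)_i$, $C^\otimes:=\sum_iC_i$ and $S:=\sum_i\sqrt{C_i}$. Note that $S^2\le nC^\otimes$.

### 2.2 Duality gap and BCFW

Define $G_i(x,v):=H(s_i(v)-x_i;v)$. It is nonnegative, and it is convex and $\sqrt{C_i}$-Lipschitz in $v$. The duality gap of a pair $(x,v)$ is

$$\mathrm{Gap}(x,v):=P(v)+f(x)=\tfrac12\|v-w\|^2+\sum_iG_i(x,v).\tag{2}$$

For every feasible $x'$, minimizing a quadratic gives

$$f(x)-f(x')=\min_u\Big\{\tfrac12\|u\|^2+\sum_iH(x_i'-x_i;w+u)\Big\}\le \mathrm{Gap}(x,v).\tag{3}$$

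The *block gaps* are $g_i(x):=G_i(x,w)$. Their sum satisfies $g(x)=\mathrm{Gap}(x,w)\ge h(x)$. We call $\pi(x):=(g_i(x)/g(x))_i$ the *gap profile*, and denote the initial values of $h$ and $g$ by $h_0$ and $g_0$. An algorithm that reaches gap zero stays at that point, and all functions of $\pi$ below are then taken to be zero.

A BCFW step on block $i$ is a line search from $x_i$ towards $s_i(w)$. For every $\gamma\in[0,1]$, it decreases $f$ by at least

$$\gamma\,g_i(x)-\tfrac12\gamma^2C_i .\tag{4}$$

### 2.3 Convergence of gap sampling

Uniform sampling gives $\mathbb E\,h(x^{(k)})\le 2n(C^\otimes+h_0)/(k+2n)$ (Lacoste-Julien et al., 2013). *Exact gap sampling* draws the block from $\pi(x^{(k)})$. With the non-uniformity measure $\chi(y):=\sqrt n\,\|y\|_2/\|y\|_1\in[1,\sqrt n]$, let

$$\kappa_{\rm old}(\pi):=nC^\otimes\frac{\chi(C)}{\chi(\pi)^3}=\frac{\|C\|_2}{\|\pi\|_2^3}.$$

**Theorem 1** (Osokin et al., 2016, Theorem 2). *If $\mathbb E\,\kappa_{\rm old}(\pi(x^{(k)}))\le\bar\kappa_{\rm old}$ at all iterates of exact gap sampling, then $\mathbb E\,h(x^{(k)})\le 2(\bar\kappa_{\rm old}+nh_0)/(k+2n)$.*

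## 3. Sampling with block gaps

### 3.1 Exact gaps

**Motivation.** The proof of Theorem 1 inserts the same $\gamma$ into (4) for all blocks. The line search does at least as well as any block-dependent choice. For $m\ge n$, we therefore define

$$\kappa_m(\pi):=\min\Big\{\sum_i\pi_iC_it_i^2\;:\;\sum_i\pi_i^2t_i=1,\ 0\le t_i\le m\Big\}.$$

Section 3.2 uses a second constant. Given numbers $D_i>0$ with $D_i^2\ge C_i$, let

$$\sigma(\pi):=\min_{i:\,\pi_i>0}D_i/\pi_i .$$

When $D_i^2=C_i$, we have $g^2/(2\sigma^2)=\max_ig_i^2/(2C_i)$. Thus $\sigma^2$ is the constant of the ideal greedy rule.

**Lemma 1.** *For every probability vector $\pi$ and every $m\ge n$:*

*(i) $\kappa_m(\pi)\le\min\{\kappa_{\rm old}(\pi),\ n^2\max_iC_i/\chi(\pi)^4\}$.*

*(ii) If $m>n$, then $\kappa_m(\pi)\le S^2/(1-\sqrt{n/m})^2$.*

*(iii) $\sigma(\pi)\sum_{i\in I}\pi_i\le\sum_{i\in I}D_i$ for every set $I$ of blocks.*

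*(iv) If $D_i^2=C_i$ for all $i$, then $\sigma(\pi)^2\le\min\{\kappa_m(\pi),S^2\}$.*

**Convergence.**

**Theorem 2.** *Let $m\ge n$. If $\mathbb E\,\kappa_m(\pi(x^{(k)}))\le\bar\kappa_m$ at all iterates of exact gap sampling, then*

$$\mathbb E\,h(x^{(k)})\le\frac{2\bar\kappa_m}{k+2m}+\Big(\frac{2m}{k+2m}\Big)^2h_0 .$$

The parameter $m$ belongs only to the analysis. With $m=n$, Theorem 2 implies Theorem 1. It also raises the power of $\chi(\pi)$ from 3 to 4 for equal curvatures, and makes the initial error decay quadratically. With $m=4n$, the bound is never more than four times the bound for uniform sampling. Letting $m$ grow gives $\limsup_kk\,\mathbb E\,h(x^{(k)})\le2S^2$ on every instance.

**Related work.** Rates of order $S^2/k$ are known for importance sampling with known curvatures (Zhao & Zhang, 2015; Perekrestenko et al., 2017). Osokin et al. (2016) suggested that a rule must use the $C_i$ in order to dominate uniform sampling. Le Priol et al. (2018), who treat the linearly convergent case, note that domination had not been established in the sublinear regime.

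Perekrestenko et al. (2017) extend Theorem 1 to composite problems. They use local residuals in place of the $C_i$ and obtain the same ratio of non-uniformity measures. Theorem 2 localizes as well, because (4) remains true with $\|s_i(w)^w-w_i\|^2$ in place of $C_i$.

### 3.2 Stale gaps

**Motivation.** Gaps computed at a primal point stay informative only in a small ball around it, and one BCFW step can leave this ball. We therefore separate the point $v$ at which the oracle is called from the point $w(x)$. The query point stays in one ball for many samples, and momentum keeps the number of balls small.

This controls a sum of gaps at $v$. To exploit the gap profile, we need to control each gap at $w(x)$. We obtain this by repeatedly charging a small price for leaving the current dual point.

**Method.** The following subroutine is constructed in Appendix B.

**Proposition 1.** *Let $K\ge1$, $\Delta>0$ and $\mathrm{Gap}(x,v)\le\Delta$, and put $\Lambda:=1+\ln(n+1)$. The procedure $\mathrm{Round}(x,v,\Delta,K)$ makes $O(K+nK^{1/3}\Lambda^{2/3})$ oracle calls and returns a feasible $x'$ and a vector $v'$. With probability at least $1/20$, at least one of the following holds:*

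$$f(x')\le f(x)-\Delta/4,\tag{D}$$

$$\tfrac12\|v'-w(x)\|^2+\sum_i\Big(G_i(x,v')-D_i\sqrt{\Delta/K}\Big)_+\le\Delta/2 .\tag{P}$$

One pass suffices to test both conditions. Algorithm 1 applies Round to working sets $\mathcal N_i$ in place of the $\mathcal M_i$. Each point of $\mathcal N_i$ that it generates is stored as a point of $\mathcal M_i$ together with a nonnegative price, which is subtracted from the last coordinate.

> **Algorithm 1: block Frank-Wolfe with stale gaps**
>
> Start from a feasible $x=\bar x^{(0)}$, with $v:=w(x)$ and $\Delta:=g(x)$. For stages $t=1,2,\dots$:
>
> 1. Set $K:=2^t$, $\eta:=\sqrt{\Delta/K}$, $J:=\lceil\log_{4/3}(2nK)\rceil$ and $\mathcal N_i:=\mathcal M_i$.
> 2. For $j=0,\dots,J-1$:
>    - Set $\Delta_j:=(3/4)^j\Delta$, $K_j:=\max\{1,(7/8)^jK\}$ and $\eta_j:=\sqrt{\Delta_j/K_j}$.
>    - Run $\mathrm{Round}(x,v,\Delta_j,K_j)$ on the sets $\mathcal N_i$, with fresh randomness, until (D) or (P) holds.
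>    - If (D) holds, set $x:=x'$. Otherwise set $v:=v'$ and $\mathcal N_i:=\mathrm{conv}\big(\{x_i\}\cup(\mathcal N_i-(0,\eta_jD_i))\big)$ for all $i$.
> 3. Remove the prices from $x$. Set $x_i:=s_i(v)\in\mathcal M_i$ for the blocks with $D_i<\eta/n$. Record the *checkpoint* $\bar x^{(t)}:=x$.
> 4. Set $v:=w(x)$. In one pass, compute $g_i=g_i(x)$ and $d_i:=\|s_i(v)^w-w_i\|$. Let $\gamma\in[0,1]^n$ minimize $\sum_i(1-\gamma_i)g_i+\frac12(\sum_i\gamma_id_i)^2$, and let $\Delta=\Delta^{(t)}$ be the minimum. Set $x_i:=x_i+\gamma_i(s_i(v)-x_i)$ for all $i$.

An oracle call for $\mathcal N_i$ takes one call for $\mathcal M_i$ and at most $J$ comparisons with stored points. The problem in step 4 is solved by sorting the ratios $g_i/d_i$.

**Convergence.**

**Theorem 3** (main result). *Let $t\ge1$ and $K=2^t$.*

*(a) The expected total number of oracle calls in the first $t$ stages of Algorithm 1 is*

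$$O\big(K+n\Lambda^{2/3}(K^{1/3}+\Lambda\log K)\big),$$

*with an absolute implied constant. For $K\ge\Lambda^4$, this is $O(K+nK^{1/3}\Lambda^{2/3})$.*

*(b) Almost surely, $g_i(\bar x^{(t)})\le17D_i\sqrt{g(\bar x^{(t-1)})/K}$ for every block $i$. If $\mathbb E\,\sigma(\pi(\bar x^{(t')}))^2\le\bar\sigma^2$ for $1\le t'\le t$, then*

$$\mathbb E\,g(\bar x^{(t)})\le\frac{(578\,\bar\sigma^2)^{1-1/K}g_0^{1/K}}{K}\le\frac{578\,\bar\sigma^2}{K}+\frac{g_0}{K^2}.$$

*(c) Stage $t$ ends with $\mathrm{Gap}(x,v)\le\Delta^{(t)}\le g(\bar x^{(t)})$. Suppose that the $\mathcal M_i$ are polytopes, and let $I$ be the set of blocks whose oracle problem has several solutions at the minimizer of $P$. Then, almost surely, $\limsup_t2^t\Delta^{(t)}\le578\big(\sum_{i\in I}D_i\big)^2$.*

**Interpretation.** By (b), the expected duality gap is at most $\epsilon$ once $K\ge\max\{1156\,\bar\sigma^2/\epsilon,\ \log_2(2g_0/\epsilon)\}$. The algorithm does not know $\bar\sigma$. For $D_i^2=C_i$, Lemma 1 gives $\sigma^2\le\min\{\kappa_{\rm old},S^2\}$ for every profile.

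The table lists bounds on the number of oracle calls, omitting absolute constants, logarithms and initial-error terms. In the last column all curvatures equal $c$, and the gap is spread evenly over $s$ blocks, which may change over time.

| Method | Oracle calls | Gap on $s$ blocks |
|---|---|---|
| Uniform sampling | $nC^\otimes/\epsilon$ | $n^2c/\epsilon$ |
| Importance sampling | $S^2/\epsilon$ | $n^2c/\epsilon$ |
| Exact gaps, Theorem 1 | $n\bar\kappa_{\rm old}/\epsilon$ | $(ns)^{3/2}c/\epsilon$ |
| Exact gaps, Theorem 2 | $n\bar\kappa_m/\epsilon$ | $ns^2c/\epsilon$ |
| Stale gaps, Theorem 3 | $\bar\sigma^2/\epsilon+n(\bar\sigma^2/\epsilon)^{1/3}$ | $s^2c/\epsilon+n(s^2c/\epsilon)^{1/3}$ |

As in Theorem 1, non-uniformity is measured along the algorithm's own run. Part (c) confirms that the adaptivity also shows in a constant that depends only on the instance.

Theorem 3 has several limitations. It concerns a new algorithm, not the heuristic implemented by Osokin et al. (2016), and it needs the bounds $D_i$. Its second cost term can dominate at low accuracy. The absolute constants in Round are very large, and we make no claim about practical speed.

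**Related work.** Salehi et al. (2018) analyze greedy selection and a cheaper bandit version, whose guarantee assumes that the outdated estimates select a block within a given factor of the best. Stich et al. (2017) sample from safe bounds on the gradient, with a gain that depends on the tightness of those bounds. Bomze et al. (2023) and Braun et al. (2024) study other selection rules for BCFW.

Round builds on ball-oracle acceleration (Carmon et al., 2020). Sampling from weights frozen at the center of a ball, and the resulting cube-root trade-off, are due to Carmon et al. (2021) and Asi et al. (2021) for maximum-loss minimization. Carmon & Hausler (2022) extended them to robust objectives, and we use their smoothing with an extra multiplier. Those methods bound a primal objective value and carry logarithms in both cost terms. Round also produces a feasible dual point, and its term $K$ has no logarithm.

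We also borrow momentum damping from Carmon et al. (2022), and the online learning of displacements from Cutkosky et al. (2023). The repeated pricing is a Frank-Wolfe counterpart of recursive regularization (Allen-Zhu, 2018; Carmon et al., 2024). Here it serves to bound every block gap at once.

## 4. Lower bounds

A *span method* is a possibly randomized algorithm that knows $n$ and the $D_i$ and starts at $x=0$. It queries only vectors in the span of the $w$-parts of earlier answers. Its output $x_i$ lies in the convex hull of $0$ and the answers from block $i$. Algorithm 1, started at $0$, is a span method. A point is *reachable* if some span method can output it.

**Theorem 4.**

*(a) Fix $C_1,\dots,C_n>0$, a nonempty set $I$ of blocks and an integer $k\ge1$. There is an SSVM instance with these curvatures whose gaps vanish outside $I$ at all reachable points, and on which*

$$\mathbb E\,h\ge\frac{\big(\sum_{i\in I}\sqrt{C_i}\big)^2}{4(2k+|I|)} .$$

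*This holds after $k$ steps of BCFW from $0$ with any selection rule, and for every span method that makes at most $k$ calls in expectation.*

*(b) For all $n\ge1$ and $K\ge4096$, there are a random SSVM instance with $D_i^2=C_i$ and a number $\bar\sigma$ such that $g_0\le\bar\sigma^2$ and $\sigma(\pi(x))\le\bar\sigma$ at all reachable points. On this instance, every span method with $\mathbb E\,h<\bar\sigma^2/K$ makes $\Omega(K+nK^{1/3})$ calls in expectation.*

**Interpretation.** Part (a) with $I=\{1,\dots,n\}$ shows that the order $S^2/k$ is optimal for every curvature vector. For equal curvatures $c$, the instance has $\chi(\pi)^2\ge n/|I|$ and error $\Omega(|I|^2c/k)$ for $k\ge n$. So the power 4 in the rate $n^2c/(\chi^4k)$ cannot be increased. Part (b) shows that both cost terms of Theorem 3 are needed by span methods. The factor $\Lambda^{2/3}$ remains open.

**Related work.** Part (a) adapts the sparsity argument of Jaggi (2013), which Osokin et al. (2016) use for a single hard block. Part (b) hides the links of a chain (Nesterov, 2004) among many blocks, following the approach of Woodworth & Srebro (2016) and Carmon et al. (2021).

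# Supplementary Material

**Outline.** Appendix A proves the results on exact gaps. Appendix B constructs Round and proves Proposition 1. Appendix C proves Theorem 3, and Appendix D proves Theorem 4.

## A. Proof of Theorem 2 (convergence with exact gaps)

**Proof of Lemma 1.**

(i) The choice $t_i=1/\|\pi\|_2^2\le n$ is feasible and has value $\langle\pi,C\rangle/\|\pi\|_2^4$. Bound the numerator by $\|\pi\|_2\|C\|_2$ or by $\max_iC_i$, and use $\|\pi\|_2^2=\chi(\pi)^2/n$.

(ii) We may assume $S>0$ and ignore the indices with $\pi_i=0$. Put

$$p_i:=\Big(1-\sqrt{n/m}\Big)\frac{\sqrt{C_i}}S+\sqrt{\pi_i/m},\qquad Z:=\sum_i\frac{\pi_i^3}{p_i^2}.$$

Since $\sum_i\sqrt{\pi_i}\le\sqrt n$, we have $\sum_ip_i\le1$. Hölder's inequality gives $1=\sum_i\pi_i\le Z^{1/3}(\sum_ip_i)^{2/3}$, so $Z\ge1$. Hence $t_i:=\pi_i/(Zp_i^2)\le m$ is feasible. Its value is

$$\frac1{Z^2}\sum_i\frac{\pi_i^3}{p_i^2}\cdot\frac{C_i}{p_i^2}\le\max_i\frac{C_i}{p_i^2}\le\frac{S^2}{(1-\sqrt{n/m})^2}.$$

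(iii) Sum the inequalities $\sigma\pi_i\le D_i$ over $I$.

(iv) Part (iii) gives $\sigma\le S$. For feasible $t$, the bound $C_i\ge\sigma^2\pi_i^2$ and Jensen's inequality give

$$\sum_i\pi_iC_it_i^2\ge\sigma^2\sum_i\pi_i(\pi_it_i)^2\ge\sigma^2\Big(\sum_i\pi_i^2t_i\Big)^2=\sigma^2.\qquad\square$$

**Proof of Theorem 2.** Let $N:=k+2m$, and let $t$ attain $\kappa_m(\pi)$ for $\pi=\pi(x^{(k)})$. Use (4) with $\gamma_i=2t_i/N\le1$. Conditionally on $x^{(k)}$, the expected decrease of $f$ is at least

$$\sum_i\pi_i\Big(\frac{2t_i}N\,\pi_i\,g-\frac{2t_i^2}{N^2}C_i\Big)=\frac{2g}N-\frac{2\kappa_m(\pi)}{N^2}.$$

Because $g\ge h$, we obtain

$$\mathbb E\,h(x^{(k+1)})\le\Big(1-\frac2N\Big)\mathbb E\,h(x^{(k)})+\frac{2\bar\kappa_m}{N^2}.$$

The claim holds at $k=0$. It passes from $k$ to $k+1$ since $(N-1)/N^2\le1/(N+1)$ and $(N-2)/N^3\le1/(N+1)^2$. $\square$

## B. Proof of Proposition 1 (one round with stale gaps)

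Divide all vectors in $\mathbb R^d$ and all $D_i$ by $\sqrt\Delta$, and all last coordinates by $\Delta$. This reduces the claim to $\Delta=1$. The input $x$ and $w=w(x)$ stay fixed throughout this appendix. Set

$$\omega:=\sqrt K,\qquad\beta:=\frac1{8\omega\Lambda},\qquad\nu_0:=\beta\ln(n+1).$$

### B.1 A smoothed sum of gaps

Let $\varphi(t):=e^t$ for $t\le0$ and $\varphi(t):=1+t$ for $t>0$. This function is convex and increasing, $\varphi(t)\ge t_+$, and $\varphi'(t)=\min\{1,e^t\}$.

For $z=(u,\nu)\in\mathbb R^d\times\mathbb R$ and $1\le i\le n$, put

$$q_i(z):=G_i(x,w+u)/D_i-\nu,\qquad c_i:=\min\{D_i,\omega\}.$$

Add a dummy index $0$ with $q_0(z):=-\nu$ and $c_0:=\omega$. Define the convex functions

$$\Phi_*(z):=\tfrac12\|u\|^2+\omega\nu,\qquad\Phi_i(z):=\beta c_i\,\varphi(q_i(z)/\beta),\qquad\Phi:=\Phi_*+\sum_{i=0}^n\Phi_i,$$

and the weights $\mu_i(z):=c_i\varphi'(q_i(z)/\beta)\in(0,c_i]$.

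For $i\ge1$, one call $s=s_i(w+u)$ yields $\mu_i(z)$ and the feasible Frank-Wolfe point

$$x_i[z]:=x_i+\frac{\mu_i(z)}{D_i}(s-x_i).$$

It also yields the affine function

$$\tau_{i,z}(u',\nu'):=\Phi_i(z)+\mu_i(z)\Big(\frac{H(s-x_i;w+u')}{D_i}-\nu'-q_i(z)\Big).$$

This is a *tangent*: it lies below $\Phi_i$ and equals it at $z$. Let $\tau_{0,z}$ and $\tau_{*,z}$ be the tangents of the differentiable functions $\Phi_0$ and $\Phi_*$. For $0\le i\le n$, the gradient of $\tau_{i,z}$ has $\nu$-component $-\mu_i(z)$, and its $u$-component has norm at most $\mu_i(z)$.

**Lemma 2.**

*(i) $\Phi\ge0$. If $\Phi(u,\nu)\le1/2$, then $v'=w+u$ satisfies (P).*

*(ii) If $\|z-\zeta\|\le\beta/3$, then $\frac12\le\mu_i(z)/\mu_i(\zeta)\le2$ for $0\le i\le n$.*

*(iii) For each index $i\in\{*,0,\dots,n\}$, take any average of tangents $\tau_{i,z}$, and let $\hat\tau$ be the sum of these averages. For $i\ge1$, let $\hat x_i$ be the corresponding average of the points $x_i[z]$. Then, for all $u$,*

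$$\hat\tau(u,\nu_0)\le\tfrac12\|u\|^2+\sum_{i=1}^nH(\hat x_i-x_i;w+u)+\tfrac18 .$$

*In particular, $\Phi(v-w,\nu_0)\le9/8$.*

*Proof.* (i) Write $G_i=G_i(x,w+u)$. From $\varphi(t)\ge t_+$ and $\nu+(-\nu)_+=\nu_+$, we get

$$\Phi(u,\nu)\ge\tfrac12\|u\|^2+\omega\nu_++\sum_{i=1}^nc_i(G_i/D_i-\nu_+)_+\ge0 .$$

Suppose $\Phi(u,\nu)\le1/2$, so that $\nu_+\le1/\omega$. If $c_i=D_i$, the term $(G_i-D_i/\omega)_+$ of (P) is at most the $i$-th summand above. If $c_i=\omega$, then $\omega G_i/D_i\le\omega\nu_++\omega(G_i/D_i-\nu_+)_+\le1/2$, so that term of (P) is zero.

(ii) The function $q_i$ is $\sqrt2$-Lipschitz, $\ln\varphi'$ is 1-Lipschitz, and $e^{\sqrt2/3}<2$.

(iii) Convexity of $\varphi$ gives

$$\Phi_i(z)+\mu_i(z)(-\nu_0-q_i(z))\le\beta c_i\,\varphi(-\nu_0/\beta)\le\frac{\beta\omega}{n+1}.$$

Hence $\tau_{i,z}(u,\nu_0)\le H(x_i[z]-x_i;w+u)+\beta\omega/(n+1)$ for $i\ge1$. The same holds for $i=0$ without the term $H$. Also, $\tau_{*,z}(u,\nu_0)\le\frac12\|u\|^2+\omega\nu_0$. Now average, sum, and use $\beta\omega+\omega\nu_0=\beta\omega\Lambda=1/8$.

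For the last claim, take all tangents at $(v-w,\nu_0)$ and use $H(\hat x_i-x_i;v)\le G_i(x,v)$ and $\mathrm{Gap}(x,v)\le1$. $\square$

### B.2 The procedure

Set

$$T:=\lceil410(K\Lambda^2)^{1/3}\rceil,\qquad a:=31/T,\qquad\rho:=\sqrt a,\qquad M:=\lceil2600^2(1+\rho\omega)^2\rceil .$$

Since $(31/410)^{3/2}<1/48$, we have $2\rho a\le\beta/3$. We write $u_z$ for the $u$-component of a point $z$.

> **Algorithm 2: Round**
>
> Set $W:=1$, $y:=(v-w,\nu_0)$, $z:=z_0:=(0,\nu_0)$ and $X:=x$. Repeat $T$ times:
>
> 1. *Refresh the gaps.* Set $\zeta:=(Wy+az)/(W+a)$ and $r:=2\rho a/(W+a)$. In one pass, compute $\Sigma:=\sum_{i=0}^n\mu_i(\zeta)$ and $p_i:=\mu_i(\zeta)/\Sigma$. Set $B:=\|u_\zeta\|+2\omega+3\Sigma$.
> 2. *Search the ball.* Set $\delta_1:=0$. For $k=1,\dots,M$:
>    - put $\zeta_k:=\zeta+\delta_k$ and draw $i\sim p$;
>    - set $\xi_k:=\nabla\tau_{*,\zeta_k}+\nabla\tau_{i,\zeta_k}/p_i$;
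>    - let $\delta_{k+1}$ be the projection of $\delta_k-r\xi_k/(B\sqrt M)$ on $\{\delta:\|\delta\|\le r\}$.
>
>    Let $\bar\zeta$ and $\bar\xi$ be the averages of the $\zeta_k$ and the $\xi_k$. Set $b:=\min\{a,\rho/\|\bar\xi\|\}$.
> 3. *Resample.* For each $0\le i\le n$, draw $\lceil Mp_i\rceil$ indices $k$ independently and uniformly from $\{1,\dots,M\}$, and average $\tau_{i,\zeta_k}$ over them. For $i\ge1$, let $\hat x_i$ be the matching average of $x_i[\zeta_k]$. Let $\hat\tau$ be the sum of these averaged tangents and of $\frac1M\sum_k\tau_{*,\zeta_k}$.
> 4. *Update.* With $\theta:=b/a$, set
> $$y:=\frac{(1-\theta)Wy+\theta(W+a)\bar\zeta}{W+b},\quad z:=z-b\nabla\hat\tau,\quad X:=X+b\hat x,\quad W:=W+b .$$
>
> Return $x':=X/W$ and $v':=w+u_y$.

Every block is sampled at least once in step 3. So $\hat x$ is well defined and feasible, and so is $x'$. The number of calls is $O(T(n+M))$. Since $T\rho^2\omega^2=31K$, we have $TM=O(T+K)$. This gives the cost stated in Proposition 1.

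### B.3 Progress of one iteration

Let $V:=\frac12\|\cdot-z_0\|^2+\sum b\hat\tau$, where the sum is over the completed iterations. The current $z$ is the minimizer of $V$. Define the potential

$$\mathcal E:=W\Phi(y)-\min V .$$

**Lemma 3** (expected descent). *Let $\mathcal E^+$ be the potential after one iteration. Conditionally on the state before it,*

$$\mathbb E\big[\mathcal E^+-\mathcal E+\rho b\|\bar\xi\|\big]\le a/40 .$$

*Proof.*

*Size of the samples.* We have $r\le\beta/3\le\omega$. Lemma 2(ii) therefore gives $\Sigma/2\le\mu_i(\zeta_k)/p_i\le2\Sigma$. It follows that

$$\|\xi_k\|\le\|u_\zeta\|+r+\omega+2\sqrt2\,\Sigma\le B .$$

The $\nu$-component of every $\xi_k$ is at most $\omega-\Sigma/2$, so $\Sigma\le2(\omega+\|\bar\xi\|)$. The $u$-component of $\bar\xi$ gives $\|u_\zeta\|\le\|\bar\xi\|+\omega+2\Sigma$. Together these yield $B\le13(\omega+\|\bar\xi\|)$. Since $b\le\rho^2$ and $b\|\bar\xi\|\le\rho$, every outcome of the sampling satisfies

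$$\frac{bB}{\sqrt M}\le\frac{13\rho(\rho\omega+1)}{\sqrt M}\le\frac\rho{200}.\tag{5}$$

*Noise.* Let $\tau_k:=\tau_{*,\zeta_k}+\sum_{i=0}^n\tau_{i,\zeta_k}$ and $\tau:=\frac1M\sum_k\tau_k\le\Phi$. These functions are used only in the analysis. Put

$$Z_1:=\frac1{rB\sqrt M}\sum_k\langle\nabla\tau_k-\xi_k,\delta_k\rangle,\qquad Z_2:=\frac{\sqrt M}B\,\|\nabla\hat\tau-\bar\xi\| .$$

The vectors $\xi_k-\nabla\tau_k$ are martingale differences with conditional second moment at most $B^2$. Hence $\mathbb EZ_1^2\le1$ and $\mathbb E\|\bar\xi-\nabla\tau\|^2\le B^2/M$.

Given the outcome of step 2, the function $\hat\tau$ has mean $\tau$. By independence, its gradient has variance at most $\sum_i8\mu_i(\zeta)^2/(Mp_i)=8\Sigma^2/M\le B^2/M$. Thus $\mathbb EZ_2^2\le2$.

*Primal side.* For any $\delta$ with $\|\delta\|\le r$, telescoping $\|\delta_k-\delta\|^2$ gives the usual bound for projected online gradient descent, $\sum_k\langle\xi_k,\delta_k-\delta\rangle\le rB\sqrt M$. Choose $\delta$ with $\langle\bar\xi,\delta\rangle=-r\|\bar\xi\|$. Then

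$$\Phi(\bar\zeta)\le\frac1M\sum_k\Phi(\zeta_k)=\tau(\zeta)+\frac1M\sum_k\langle\nabla\tau_k,\delta_k\rangle\le\tau(\zeta)-r\|\bar\xi\|+\frac{rB}{\sqrt M}(1+|Z_1|).$$

We have $(W+a)\tau(\zeta)\le W\Phi(y)+a\tau(z)$ and $\theta(W+a)r=2\rho b$. Convexity of $\Phi$ and (5) give, for the new point $y^+$,

$$\begin{aligned}(W+b)\Phi(y^+)&\le(1-\theta)W\Phi(y)+\theta(W+a)\Phi(\bar\zeta)\\&\le W\Phi(y)+b\tau(z)-2\rho b\|\bar\xi\|+\frac{a}{100}(1+|Z_1|).\end{aligned}\tag{6}$$

*Dual side.* Since $V=\min V+\frac12\|\cdot-z\|^2$, adding $b\hat\tau$ raises its minimum by exactly $b\hat\tau(z)-\frac12b^2\|\nabla\hat\tau\|^2$. By (5),

$$\tfrac12b^2\|\nabla\hat\tau\|^2\le b^2\|\bar\xi\|^2+b^2\|\nabla\hat\tau-\bar\xi\|^2\le\rho b\|\bar\xi\|+\frac{a}{200^2}Z_2^2 .$$

Combining this with (6) gives

$$\mathcal E^+-\mathcal E+\rho b\|\bar\xi\|\le b\,(\tau-\hat\tau)(z)+\frac a{100}(1+|Z_1|)+\frac a{200^2}Z_2^2 .$$

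The first term on the right has mean zero, because $b$ and $z$ are fixed before step 3. The remaining terms have total mean at most $a/50+2a/200^2\le a/40$. $\square$

### B.4 Probability of success

**Proof of Proposition 1.** Let $Y$ be the final potential plus the sum of $\rho b\|\bar\xi\|$ over the $T$ iterations. The initial potential is at most $9/8$ by Lemma 2(iii). Lemma 3 therefore gives

$$\mathbb EY\le9/8+31/40<2 .$$

At termination, $W(x'-x)=\sum b(\hat x-x)$. Lemma 2(iii) then implies

$$V(u,\nu_0)\le W\Big(\tfrac12\|u\|^2+\sum_iH(x_i'-x_i;w+u)+\tfrac18\Big).$$

Minimizing over $u$ and using (3), we obtain

$$\mathcal E\ge W\Big(\Phi(y)-\big(f(x)-f(x')\big)-\tfrac18\Big).\tag{7}$$

We always have $\Phi\ge0$, $f(x)-f(x')\le1$ and $W\le1+aT=32$. Hence $Y\ge-36$.

Suppose that both (D) and (P) fail. Then $f(x)-f(x')<1/4$, and $\Phi(y)>1/2$ by Lemma 2(i). So (7) gives $\mathcal E\ge W/8$. In each iteration, either $b=a$ or $\rho b\|\bar\xi\|=\rho^2=a$. Therefore

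$$Y\ge\tfrac18\Big(1+\sum\big(b+\rho b\|\bar\xi\|\big)\Big)\ge\tfrac18(1+aT)=4 .$$

By Markov's inequality for $Y+36$, this event has probability at most $38/40$. $\square$

## C. Proof of Theorem 3 (convergence with stale gaps)

**Lemma 4** (one stage). *If a stage starts with $\mathrm{Gap}(x,v)\le\Delta$, then its checkpoint satisfies $g_i\le17\eta D_i$ for all $i$. Its expected cost is $O(K+n\Lambda^{2/3}(K^{1/3}+\Lambda))$ calls.*

*Proof.* A superscript $\mathcal N$ marks quantities computed with the working sets. These sets have the same projections on $\mathbb R^d$ as the $\mathcal M_i$, so Proposition 1 applies to them with the same $D_i$.

We claim that $\mathrm{Gap}^{\mathcal N}(x,v)\le\Delta_j$ at the start of level $j$. This holds for $j=0$. In case (D), the gap drops by at least $\Delta_j/4$, by (2). In case (P), the update of $\mathcal N_i$ replaces $G_i^{\mathcal N}(x,\cdot)$ by $(G_i^{\mathcal N}(x,\cdot)-\eta_jD_i)_+$. The new gap is then the left side of (P), which is at most $\Delta_j/2$. This proves the claim.

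After the last level, the gap is at most $(3/4)^J\Delta\le\eta^2/(2n)$. By (2),

$$\|v-w\|\le\eta,\qquad G_i^{\mathcal N}(x,v)\le\eta^2/n .$$

Let $p$ be the sum of the $\eta_j$ over the levels at which the sets were changed. Then $p\le\eta\sum_{j\ge0}(6/7)^{j/2}\le14\eta$. By induction, $\mathcal N_i\supseteq\mathcal M_i-(0,pD_i)$. Removing the price from $x_i$ leaves $w_i$ unchanged and does not decrease $\ell_i$. So after this removal, the gaps in the original problem satisfy

$$G_i(x,v)\le14\eta D_i+\eta^2/n .$$

This is at most $15\eta D_i$ if $D_i\ge\eta/n$. For the other blocks, step 3 makes $G_i(x,v)=0$, and these changes move $w$ by at most $\eta$ in total. Thus $\|v-w\|\le2\eta$ at the checkpoint. Since $G_i(x,\cdot)$ is $D_i$-Lipschitz, we conclude that $g_i\le17\eta D_i$.

Each level runs Round at most 20 times in expectation. We have $\sum_jK_j=O(K+J)$, $\sum_jK_j^{1/3}=O(K^{1/3}+J)$ and $J=O(\Lambda+\log K)$. The cost bound follows, since $\log K=O(K^{1/3})$. $\square$

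**Proof of Theorem 3.** After step 4, we have $G_i(x,v)=(1-\gamma_i)g_i$ and $\|v-w(x)\|\le\sum_i\gamma_id_i$. Hence $\mathrm{Gap}(x,v)\le\Delta^{(t)}$. The choice $\gamma=0$ shows that $\Delta^{(t)}\le g(\bar x^{(t)})$. This proves the first claim of (c) and shows that Lemma 4 applies to every stage.

(a) Sum the costs from Lemma 4 over the stages. For $K\ge\Lambda^4$, we have $\Lambda\log K\le K^{1/4}\log K=O(K^{1/3})$.

(b) The blockwise bound follows from Lemma 4. Apply it to a block that attains $\sigma_t:=\sigma(\pi(\bar x^{(t)}))$. Since $g=g_i/\pi_i$, this gives

$$g(\bar x^{(t)})\le17\,\sigma_t\sqrt{2^{-t}g(\bar x^{(t-1)})}.\tag{8}$$

Put $e_t:=2^t\,\mathbb E\,g(\bar x^{(t)})$. By the Cauchy-Schwarz inequality, $e_t\le\sqrt{578\,\bar\sigma^2e_{t-1}}$. Induction from $e_0=g_0$ yields $e_t\le(578\,\bar\sigma^2)^{1-2^{-t}}g_0^{2^{-t}}$. The second inequality in (b) is the weighted arithmetic-geometric mean inequality.

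(c) Lemma 1(iii) gives $\sigma_t\le\sum_iD_i$, so (8) implies $g(\bar x^{(t)})=O(2^{-t})$ almost surely. Let $v^*$ minimize $P$, and let $v_t:=w(\bar x^{(t)})$. Strong convexity gives $\frac12\|v_t-v^*\|^2\le P(v_t)-P(v^*)\le g(\bar x^{(t)})$, so $v_t\to v^*$.

As the sets are polytopes, there is $\delta>0$ such that $s_i(\cdot)$ is constant on the closed ball of radius $2\delta$ around $v^*$, for all $i\notin I$. For such $i$, large $t$ and every unit vector $e$,

$$0\le G_i(\bar x^{(t)},v_t+\delta e)=g_i-\delta\langle s_i(v_t)^w-w_i,e\rangle .$$

Hence $d_i\le g_i/\delta$. In step 4, compare with the choice $\gamma_i=0$ on $I$ and $\gamma_i=1$ elsewhere. With $D_I:=\sum_{i\in I}D_i$, Lemma 4 gives

$$\Delta^{(t)}\le17D_I\sqrt{2^{-t}\Delta^{(t-1)}}+\frac{g(\bar x^{(t)})^2}{2\delta^2}.$$

The sequence $2^t\Delta^{(t)}$ is bounded. Its upper limit $U$ therefore satisfies $U\le\sqrt{578D_I^2U}$, that is, $U\le578D_I^2$. $\square$

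## D. Proof of Theorem 4 (lower bounds)

Every set below is the convex hull of $0$ and finitely many points with nonnegative last coordinate. The instances are thus SSVM duals, with $0$ as the ground-truth label. The oracle returns a vertex, and it returns $0$ whenever $0$ is a maximizer. All vectors $e_0,e_j,e_{ij}$ are orthonormal.

An *inert* block is $\mathrm{conv}\{0,(\sqrt{C_i}\,e_0,0)\}$. In both constructions, induction shows that all queries are orthogonal to $e_0$. So an inert block always answers $0$ and has zero gap at reachable points.

**Proof of (a).** Make the blocks outside $I$ inert. Let $m:=2k+|I|$ and $a_i:=\sqrt{C_i/2}$. For $i\in I$, let

$$\mathcal M_i:=\mathrm{conv}\big(\{0\}\cup\{(a_ie_{ij},\,a_i^2):1\le j\le m\}\big).$$

This block has curvature $C_i$, and $f$ is a sum of one term per block. Uniform weights on the nonzero vertices show that $\min f\le\sum_{i\in I}a_i^2(\frac1{2m}-1)$.

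Suppose that $x_i$ uses $t_i\ge1$ nonzero vertices, with total weight $\alpha\le1$. Its term is at least $a_i^2(\frac{\alpha^2}{2t_i}-\alpha)\ge a_i^2(\frac1{2t_i+1}-1)$. The last bound also holds for $t_i=0$. By the Cauchy-Schwarz inequality,

$$h(x)\ge\Big(\sum_{i\in I}a_i\Big)^2\Big(\frac1{2\sum_it_i+|I|}-\frac1{2m}\Big).$$

Each BCFW step or oracle call adds at most one vertex, so $\mathbb E\sum_it_i\le k$. Jensen's inequality gives $\mathbb E\,h\ge(\sum_{i\in I}a_i)^2/(2m)$, which is the claim. $\square$

**Proof of (b).** If $K\ge nK^{1/3}$, apply (a) with all $C_i=1$, $|I|=1$ and $k=\lfloor(K-4)/8\rfloor$. Here $\bar\sigma=1$ and $g_0=1/2$, and more than $k$ expected calls are needed.

Otherwise $K<n^{3/2}$, and $N:=\lfloor K^{1/3}/2\rfloor$ satisfies $8\le N\le n/2$. Define the *links*

$$\lambda_1:=(Ne_1,N),\qquad\lambda_j:=(N(e_j-e_{j-1}),0)\quad(2\le j\le N).$$

Place the sets $\mathrm{conv}\{0,\lambda_1,(Ne_0,0)\}$ and $\mathrm{conv}\{0,\lambda_j\}$, $2\le j\le N$, at distinct uniformly random positions. Make all other blocks inert, with curvature $2N^2$. Then $C_i=2N^2$ for every block, and $g_0=N$. The vertex $(Ne_0,0)$ always ties with $0$ and is never returned. By Lemma 1(iii), $\sigma\le\bar\sigma:=\sqrt2N^2$ at all reachable points.

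*Value of a partial chain.* Suppose that only the first $R$ links have nonzero weights $\alpha_j$. The $j$-th coordinate of $w$ is $w^j=N(\alpha_j-\alpha_{j+1})$, with $\alpha_{R+1}=0$. Moreover, $\sum_i\ell_i=N\alpha_1=\sum_{j\le R}w^j$. Thus

$$f=\sum_{j\le R}\big(\tfrac12(w^j)^2-w^j\big)\ge-R/2 .$$

The weights $\alpha_j=(N-j+1)/N$ on the whole chain give $f=-N/2$. Hence $h\ge(N-R)/2$.

*Cost of finding the links.* Let $Q$ be the number of calls made by the method. After it stops, continue artificially with cyclic calls at $v=0$. Divide the calls into phases. Phase $j$ starts after phase $j-1$ and ends with the next call to the block of link $j$.

By induction, all queries in phase $j$ lie in $\mathrm{span}(e_1,\dots,e_{j-1})$. So during this phase the blocks of the links $j+1,\dots,N$ answer $0$, just as inert blocks do.

Condition on the method's randomness and on the positions of links $1,\dots,j-1$. This determines the run up to the start of phase $j$, and the sequence of blocks tried until that phase ends. The position of link $j$ is still uniform over at least $n/2$ blocks. So phase $j$ is *long*, meaning that it has more than $n/4$ calls, with conditional probability at least $1/2$.

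Let $R$ be the number of phases that start within the $Q$ real calls. Only the first $R$ links can appear in the output. At most $4Q/n+1$ of these phases are long. Whether phase $j$ is among them is determined by the conditioning above. Therefore

$$\tfrac12\,\mathbb ER\le4\,\mathbb EQ/n+1 .$$

If $\mathbb EQ\le nN/32$, then $\mathbb ER\le N/4+2\le N/2$, and

$$\mathbb E\,h\ge\frac N4=\frac{\bar\sigma^2}{8N^3}\ge\frac{\bar\sigma^2}K .$$

A smaller expected error thus requires $\mathbb EQ>nN/32=\Omega(nK^{1/3})$. In the present case, this is $\Omega(K+nK^{1/3})$. $\square$
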